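\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\adom}{\operatorname{adom}}
\newcommand{\core}{\operatorname{core}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\editdist}{\textup{edit-dist}}
\newcommand{\NEXPNP}{\textup{NExpTime}^{\textup{NP}}}
\newcommand{\EXPNP}{\textup{ExpTime}^{\textup{NP}}}
\newcommand{\val}[1]{\langle #1\rangle}
\newcommand{\heading}[1]{\medskip\noindent\textbf{#1.}}
\newcommand{\problembox}[3]{\medskip\par\noindent
  \fbox{\parbox{.97\textwidth}{\textsc{#1}\par\smallskip
  \textbf{Input}: #2\par\textbf{Output}: #3}}\par\medskip}

\title{The Complexity of Approximating Edit-Distance Query Repairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

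\begin{document}

\begin{abstract}
An edit-distance repair of a conjunctive query (CQ), in the sense of ten Cate, Kolaitis and Lutz, is a nearest CQ that fits a collection of labeled examples. If any CQ fits, then so does the direct product of the positive examples, whose size $N$ may be exponential. We show that this trivial solution is hard to improve on. For every fixed Boolean CQ and every $0<\varepsilon<1/2$, it is $\NEXPNP$-complete to distinguish repair distance at most $N^\varepsilon$ from repair distance at least $(1-\varepsilon)N$, when the schema is part of the input. Over a single binary relation, the same holds with $N^{1-\varepsilon}$ in place of $(1-\varepsilon)N$. Thus, unless $\EXPNP=\NEXPNP$, no exponential-time algorithm with a SAT oracle has approximation ratio $N^{1-\varepsilon}$. We also prove a $\Sigma^p_2$ lower bound for approximately repairing self-join-free CQs, by a reduction that preserves the number of edits as a parameter.
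\end{abstract}

\maketitle

\section{Introduction}

A user who finds that a query misclassifies some examples will usually want to correct it with as few changes as possible. Ten Cate, Kolaitis and Lutz~\cite{CKL25} formalized this task as \emph{query repair}. Among the notions they compare for conjunctive queries (CQs), the best-behaved one is based on edit distance. A repair of $q$ is then a CQ that fits the examples and whose core is obtained from the core of $q$ by a least number of insertions and deletions of atoms.

If the distance to $q$ is ignored, a solution is always at hand: whenever some CQ fits, the direct product of the positive examples does. This solution can be very poor.

\begin{exa}
Let $q$ be the Boolean CQ with body $R(x,y)$. Take $\{R(a,b)\}$ as the only negative example, and the directed cycles whose lengths are the first $k$ primes as positive examples. Their product is a directed cycle with $N\geq 2^k$ edges. It is a core, and its distance from $q$ is $N-1$. Yet $q$ can be repaired by inserting the single atom $R(y,z)$.
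\end{exa}

The product can be computed in exponential time, whereas the algorithm for constructing repairs in~\cite{CKL25} is a doubly exponential enumeration. That paper leaves open whether a faster algorithm exists, suspects that SAT solvers may not be applicable, and suggests looking for approximation algorithms~\cite[Sections~5.1 and~6]{CKL25}. We prove a lower bound that bears on all three points. Unless the weak exponential hierarchy collapses at its second level, an exponential-time algorithm with a SAT oracle cannot be guaranteed to save even one percent of the product. This remains so under the promise that there is a repair at distance $N^{0.01}$.

\heading{Overview of contributions}
Let $N$ be the number of facts in the product of the positive examples, let $n$ be the size of the input, and fix $0<\varepsilon<1/2$. All our lower bounds hold for Boolean CQs and a single negative example, under the promise that a fitting CQ exists.
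\begin{enumerate}
\item[(a)] For every fixed Boolean CQ, distinguishing repair distance at most $N^\varepsilon$ from repair distance at least $(1-\varepsilon)N$ is $\NEXPNP$-complete. This uses an unbounded number of binary relations. Over one binary relation, we obtain the same result with $N^{1-\varepsilon}$ in place of $(1-\varepsilon)N$. With one positive example, both problems are $\Sigma^p_2$-complete (Theorem~\ref{thm:main}).
\item[(b)] Consequently, approximation ratio $N^{1-\varepsilon}$ cannot be achieved in exponential time with an NP oracle, unless $\EXPNP=\NEXPNP$ (Corollary~\ref{cor:alg}). Ratio $N+|q|$ is trivial in this model. It also follows that fitting within a distance or size bound given in binary is $\NEXPNP$-complete (Corollary~\ref{cor:binary}).
\item[(c)] For self-join-free input CQs and one positive example, it is $\Sigma^p_2$-hard to distinguish distance at most $d$ from distance more than $n^{1-\varepsilon}$, where $d\leq n^\varepsilon$ and the schema are part of the input. With $d$ as the parameter, the problem is hard for the class $\Sigma^p_2[k{*}]$ of de Haan and Szeider (Theorem~\ref{thm:small}).
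\end{enumerate}

\heading{Outline}
Section~\ref{sec:prelim} fixes notation and states the tools we use. Section~\ref{sec:approx} defines the approximation problem and gives the upper bounds. Results (a) and (b) are proved in Section~\ref{sec:product}, and result (c) in Section~\ref{sec:small}. Section~\ref{sec:discussion} discusses what remains open.

\heading{Related work}
The closest earlier results concern exact optimization with a bound given in unary. Gottlob, Leone and Scarcello~\cite{GLS99} proved that size-bounded fitting is $\Sigma^p_2$-complete. Building on this, it is shown in~\cite{CKL25} that fitting within a unary edit-distance bound is $\Sigma^p_2$-complete and that verifying a repair is $\Pi^p_2$-complete. These results provide no gap, and do not reach repairs of exponential size.

The existence of a fitting CQ is coNExpTime-complete~\cite{Wil10,CD15}, and a smallest one may be exponentially large (see also~\cite{CDFL23}). It is NP-hard to distinguish examples that have a small fitting CQ from examples that have none~\cite{CFJL24}. None of this is an obstacle for the algorithms considered here, which can write down the product and ask the oracle whether it fits. For description logic concepts, small fittings are computed in practice with SAT solvers~\cite{CFJL23,FJV26}.

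The use of dispersers to prove $\Sigma^p_2$-hardness of approximation is due to Umans~\cite{Uma99}, and Section~\ref{sec:test} is an instance of his method. The method gives factor $n^{1-\varepsilon}$ for succinct set cover~\cite{TUZ07}, and factors $n^{1/3-\varepsilon}$ and $n^{1/2-\varepsilon}$ for variants of DNF minimization~\cite{DU09}. In our setting, a fitting CQ has to contain the decoder of the disperser, and pays for every atom of it. We deal with this by arranging many copies of the decoder in a tree. Self-composition is a familiar way to widen a gap. Here it makes the cost of the decoder negligible, and the tree is regular enough to be a direct product of two-element instances. The representation of exponential grids by products comes from~\cite{Wil10,CD15}, and we use the digraph encoding of ten Cate and Dalmau~\cite{CD15} to pass to a single binary relation.

\section{Preliminaries}\label{sec:prelim}

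We write $[k]$ for $\{0,\dots,k-1\}$. Logarithms have base two.

\heading{Instances, Queries, and Examples}
An \emph{instance} $I$ is a finite set of facts, $|I|$ is the number of its facts, and $\adom(I)$ is the set of values occurring in them. We write $I\to J$ if there is a homomorphism from $I$ to $J$. All CQs in this paper are Boolean, and we identify a CQ with the instance formed by its atoms. Thus $q$ is true in $I$ iff $q\to I$, and $q$ is contained in $q'$ iff $q'\to q$. The empty CQ is denoted $q_\emptyset$. A CQ is \emph{self-join-free} if no relation symbol occurs in it twice.

A \emph{collection of labeled examples} is a pair $E=(E^+,E^-)$ of finite sets of instances, where we assume $E^+\neq\emptyset$. A CQ \emph{fits} $E$ if it maps to every member of $E^+$ and to no member of $E^-$. An \emph{annotated CQ} is a pair $(q,E)$. Its size $n$ is its total number of atoms and facts.

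\heading{Direct Products}
The direct product of $I_1,\dots,I_\ell$ has $\ell$-tuples as values, and contains a fact whenever, for every $i$, its $i$-th projection is a fact of $I_i$. An instance maps to the product iff it maps to every factor. We write $\Pi(E)$ for the product of the members of $E^+$, and $N$ for $|\Pi(E)|$. Note that $N\leq 2^n$, and that $N$ can be computed, in binary, in polynomial time.

\heading{Cores, Edit Distance, and Repairs}
The \emph{core} of $q$ is a smallest subinstance to which $q$ maps. It is unique up to isomorphism. A self-join-free CQ is its own core. Following~\cite{CKL25}, let
\[
\editdist(q,q')=\min_\rho\,|\core(q)\oplus\rho(\core(q'))|,
\]
where $\rho$ ranges over bijective renamings of variables and $\oplus$ is symmetric difference. A \emph{repair} for $(q,E)$ is a fitting CQ $q'$ that minimizes $\editdist(q,q')$. \emph{Generalizations} and \emph{specializations} are defined by minimizing only over the fitting CQs that contain $q$, respectively are contained in $q$.

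\heading{Complexity Classes}
A language is in $\NEXPNP$ if an exponentially padded version of it is in $\Sigma^p_2$, and in $\EXPNP$ if such a version is in $\mathrm{P}^{\mathrm{NP}}$. In particular, oracle queries may be exponentially long. Hardness refers to polynomial-time many-one reductions. For every $L\in\NEXPNP$, there is a polynomial-time predicate $\Phi$ such that
\begin{equation}\label{eq:L}
w\in L\iff \exists x\in\{0,1\}^m\ \forall y\in\{0,1\}^m\ \Phi(w,x,y).
\end{equation}
Here $m\geq|w|$ is a power of two whose binary representation is computable from $w$ in polynomial time. If $L\in\Sigma^p_2$, then $m$ itself can be taken polynomial in $|w|$.

\heading{Extractors and Tableaux}
A function $\mathrm{Ext}:\{0,1\}^m\times\{0,1\}^r\to\{0,1\}^\mu$ is a \emph{$(k,\eta)$-extractor} if $\mathrm{Ext}(X,Y)$ is within statistical distance $\eta$ of the uniform distribution whenever $X$ takes no value with probability above $2^{-k}$, and $Y$ is uniform and independent of $X$.

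\begin{thm}[Guruswami, Umans and Vadhan~\cite{GUV09}]\label{thm:guv}
For every constant $\alpha>0$, all positive integers $k\leq m$, and all $\eta>0$, there is a $(k,\eta)$-extractor with $r=O(\log m+\log(1/\eta))$ and $\mu\geq(1-\alpha)k$, computable in time polynomial in $m$ and $\log(1/\eta)$.
\end{thm}

Our Turing machines are nondeterministic, have one one-way infinite tape, and halt on its first cell. We use the standard encoding of computations by tilings (cf.~\cite{BGG97}). A tile records three adjacent tape cells and their positions relative to the head, and a halting configuration is repeated up to the last row.

\begin{lem}\label{lem:tiles}
For every machine $V$, there are a finite set $\Theta$, relations $H,U\subseteq\Theta^2$, and sets $\Theta_0,\Theta_1,\Theta_{\mathrm{start}},\Theta_{\mathrm{acc}}\subseteq\Theta$ with $\Theta_0\cap\Theta_1=\emptyset$, such that the following holds. Let $T\geq4$, and suppose that all computations of $V$ on the bit string $z=z_0\dots z_{T-1}$ halt within $T/2$ steps. Then $V$ accepts $z$ iff there is a map $\theta:[T]^2\to\Theta$ such that
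\begin{enumerate}
\item $(\theta(u,v),\theta(u+1,v))\in H$ and $(\theta(u,v),\theta(u,v+1))\in U$ wherever defined;
\item $\theta(u,0)\in\Theta_{z_u}$ for all $u$, $\theta(0,0)\in\Theta_{\mathrm{start}}$, and $\theta(0,T-1)\in\Theta_{\mathrm{acc}}$.
\end{enumerate}
\end{lem}

\section{Approximate Query Repairs}\label{sec:approx}

Suppose that some CQ fits $E$. Let $\opt(q,E)$ be the distance from $q$ to a repair for $(q,E)$, and let $\omega(E)$ be the least size of a CQ that fits $E$. An algorithm has \emph{approximation ratio} $r$ if, on all such inputs, it returns a fitting CQ $q'$ with $\editdist(q,q')\leq r\cdot\opt(q,E)$. The output need not be a core.

\begin{lem}\label{lem:basic}
Suppose that some CQ fits $E$.
\begin{enumerate}
\item $\Pi(E)$ fits $E$, and $\omega(E)$ is the least size of a subinstance of $\Pi(E)$ that maps to no negative example.
\item $\omega(E)-|q|\leq\opt(q,E)\leq\omega(E)+|q|\leq N+|q|$ for every CQ $q$.
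\end{enumerate}
\end{lem}

\begin{proof}
1. Every subinstance of $\Pi(E)$ maps to all positive examples. A fitting CQ $q'$ maps to $\Pi(E)$, and its image has at most $|q'|$ facts. Neither this image nor $\Pi(E)$ maps to a negative example, since otherwise $q'$ would.

2. The core of a fitting CQ $q'$ also fits, and $\editdist(q,q')$ differs from $|\core(q')|$ by at most $|q|$.
\end{proof}

Returning $q$ if it fits, and $\Pi(E)$ otherwise, thus gives ratio $N+|q|$ in exponential time. With an NP oracle, exponential time also suffices to replace $\Pi(E)$ by its core, or by an inclusion-minimal fitting subinstance. To find out whether anything substantially better is possible, we study the following promise problem, for functions $f$ and $g$.

\problembox{$(f(N),g(N))$-Gap-Repair}
{an annotated CQ $(q,E)$ such that some CQ fits $E$ and exactly one of $\opt(q,E)\leq f(N)$ and $\opt(q,E)\geq g(N)$ holds}
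{\emph{Yes} in the first case, \emph{No} in the second}

The corresponding exact problem is \textsc{Bounded-Fitting-Existence}~\cite{CKL25}: given $(q,E)$ and $d$, decide whether some fitting CQ $q'$ satisfies $\editdist(q,q')\leq d$.

\begin{prop}\label{prop:upper}
With $d$ given in binary, \textsc{Bounded-Fitting-Existence} is in $\NEXPNP$. For inputs with one positive example, it is in $\Sigma^p_2$.
\end{prop}

\begin{proof}
For unary $d$, the problem is in $\Sigma^p_2$~\cite[Section~5.1]{CKL25}. Writing $d$ in unary takes exponential time. With one positive example, Lemma~\ref{lem:basic} allows us to replace $d$ by $\min(d,N+|q|)\leq n$ first.
\end{proof}

\section{The Hardness of Improving on the Direct Product}\label{sec:product}

Throughout this section, we fix a language $L$ and a predicate $\Phi$ as in~\eqref{eq:L}. From a word $w$, we construct examples whose product is a tree of tests, with a long path attached to each leaf. A subinstance of the product fits if it forces a contradiction at the root. If $w\in L$, a thin subtree suffices for this. If $w\notin L$, almost all of the paths are needed.

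\subsection{A Test for Sets}\label{sec:test}

We first encode strings by small sets, in such a way that any set missing a noticeable part of the universe contains few codes.

\begin{lem}\label{lem:code}
There is an integer $\kappa\geq2$ with the following property. For all positive integers $m,\mu$ with $2\mu\leq m$, and for $M=2^\mu$, there are sets $\Gamma(x)\subseteq[M]$, for $x\in\{0,1\}^m$, such that
\begin{enumerate}
\item $|\Gamma(x)|\leq m^\kappa$ for all $x$;
\item given $m$, $\mu$ and $S\subseteq[M]$ with $|S|<(1-1/m)M$, all $x$ with $\Gamma(x)\subseteq S$ can be listed in time polynomial in $m$ and $M$.
\end{enumerate}
\end{lem}

\begin{proof}
Apply Theorem~\ref{thm:guv} with $\alpha=1/2$, $k=2\mu$ and $\eta=1/m$, and truncate the output to $\mu$ bits. Let $\Gamma_0(x)\subseteq[M]$ be the set of outputs on $x$, over all $2^r=m^{O(1)}$ seeds. Define
\[
\Gamma(x_1\dots x_m)=\bigcup_{i=0}^m\Gamma_0(x_1\dots x_i0^{m-i}).
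\]
Then item~1 holds for a suitable absolute constant $\kappa$.

For item~2, call $x$ \emph{covered} if $\Gamma_0(x)\subseteq S$. This can be tested in polynomial time. Fewer than $M^2=2^k$ strings are covered. Otherwise, the extractor property would apply to the uniform distribution on the covered strings. But the output would then lie in $S$ with probability~1, whereas $S$ has uniform measure less than $1-1/m$.

For $i=0,\dots,m$, we compute the strings of length $i$ all of whose prefixes are covered after padding with zeros. There are fewer than $M^2$ of them at each stage, and they are found among the one-bit extensions of the strings from the previous stage. The last stage gives the required list. (This is the dyadic search known from heavy-hitter algorithms~\cite{CM05}.)
\end{proof}

Let $w$ be a word, let $m$ be as in~\eqref{eq:L}, and let $\mu$ satisfy $2\mu\leq m\leq M=2^\mu$. Put
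\[
K=(1-1/m)M.
\]
Let $\pi$ be a self-delimiting binary encoding of $(w,\log m,\mu)$ of length $O(|w|+\log\mu)$, and assume $|\pi|<M$. A bit string $z_0z_1\dots$ of length at least $2M$ \emph{encodes} the pair $(b,S)$ if
\[
z_0=b,\qquad z_1\dots z_{|\pi|}=\pi,\qquad S=\{i\in[M]\mid z_{M+i}=1\}.
\]
Its other bits are arbitrary.

\begin{lem}\label{lem:test}
There are a machine $V$ and an integer $c\geq2$, both depending only on $L$, such that the following holds for all $w$ and $\mu$ as above. On any string that encodes a pair $(b,S)$, all computations of $V$ halt within $M^c/2$ steps. Moreover:
\begin{enumerate}
\item If $b=1$, then $V$ accepts.
\item If $b=0$ and $|S|\geq K$, then $V$ rejects.
\item If $b=0$, $|S|<K$ and $w\notin L$, then $V$ accepts.
\item If $w\in L$, there is a set $G\subseteq[M]$ with $|G|\leq m^\kappa$ such that $V$ rejects whenever $b=0$ and $G\subseteq S$.
\end{enumerate}
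\end{lem}

\begin{proof}
The machine reads $b$, $\pi$ and $S$. It accepts if $b=1$, and otherwise rejects if $|S|\geq K$. In the remaining case, it lists all $x$ with $\Gamma(x)\subseteq S$, guesses a string $y_x\in\{0,1\}^m$ for each of them, and accepts if $\Phi(w,x,y_x)$ is false for all of them. Since $|w|\leq m\leq M$, the running time is bounded by a fixed polynomial in $M$. Items~1--3 are immediate. For item~4, take $G=\Gamma(x)$, where $x$ witnesses~\eqref{eq:L}.
\end{proof}

\subsection{Constructing the Examples}\label{sec:examples}

The construction has a parameter $t$, the depth of the tree, with $1\leq t\leq\log m$. Set
\[
\mu=\kappa t\log m,\qquad M=2^\mu=m^{\kappa t},\qquad T=M^c.
\]
It is essential that $c$ does not depend on $t$. From now on, $w$ is assumed to be sufficiently long, since a reduction can treat finitely many words separately. In particular, $2\mu\leq m\leq M$ and $|\pi|<M$. Take the tiles for $V$ from Lemma~\ref{lem:tiles}, with $\Theta$ disjoint from $\{0,1\}$.

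We first describe a constraint system over the domain $\Theta\cup\{0,1\}$. It has three sorts of variables:
\begin{itemize}
\item a \emph{node} $\val a$ for every word $a$ over $[M]$ of length at most $t$;
\item a \emph{cell} $\val{a,u,v}$ for every such word with $|a|<t$ and all $u,v\in[T]$;
\item a \emph{link} $\val{a,p}$ for every such word with $|a|=t$ and all $p\in[T^2]$.
\end{itemize}
The nodes form a tree in which the children of $\val a$ are the $\val{ai}$ with $i\in[M]$. Let
\[
\mathrm{Bit}=(\Theta_0\times\{0\})\cup(\Theta_1\times\{1\}),\qquad \mathrm{Eq}=\{(0,0),(1,1)\}.
\]
Each inner node $\val a$ has a \emph{grid}, which consists of the following constraints, for all indices in range.
\[
\begin{array}{ll}
(\val{a,u,v},\val{a,u+1,v})\in H\qquad\quad & (\val{a,u,v},\val{a,u,v+1})\in U\\[1mm]
\val{a,u,0}\in\Theta_0\cup\Theta_1 & \val{a,k,0}\in\Theta_{\pi_k}\quad(1\leq k\leq|\pi|)\\[1mm]
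\val{a,0,0}\in\Theta_{\mathrm{start}} & \val{a,0,T-1}\in\Theta_{\mathrm{acc}}\\[1mm]
(\val{a,0,0},\val a)\in\mathrm{Bit} & (\val{a,M+i,0},\val{ai})\in\mathrm{Bit}\quad(i\in[M])
\end{array}
\]
The grid of the root has one further constraint, which requires the root to have value~$0$. Each leaf $\val a$ has a \emph{tail}, which consists of the $T^2+1$ constraints
\[
(\val a,\val{a,0})\in\mathrm{Eq},\qquad(\val{a,p},\val{a,p+1})\in\mathrm{Eq},\qquad\val{a,T^2-1}\in\{1\}.
\]
A grid has at most $2T(T-1)+T+|\pi|+M+4\leq2T^2$ constraints. Leaving the root constraint aside, Lemma~\ref{lem:tiles} gives the following.
\begin{itemize}
\item[$(*)$] An assignment $h$ of bits to an inner node $\val a$ and its children extends to a solution of the grid of $\val a$ iff $V$ accepts some string of length $T$ that encodes the pair $\bigl(h(\val a),\{i\mid h(\val{ai})=1\}\bigr)$.
\end{itemize}

We now turn the system into a direct product. Regard a unary constraint $e\in X$ as the binary constraint $(e,e)\in\{(x,x)\mid x\in X\}$. Write each variable as a bit string of length
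\[
\lambda=\lceil\log(2t+2)\rceil+(t+2c)\mu
\]
as follows. The string begins with a tag that records the sort and the length of $a$, for which there are $2t+2$ possibilities. Next come the letters of $a$, with $\mu$ bits each. For a cell, they are followed by $u$ and $v$, with $c\mu$ bits each. For a link, they are followed by $p$, with $2c\mu$ bits. All remaining bits are $0$. Numbers are written with the least significant bit first.

A \emph{pattern} is a set of pairs of strings of the form
\[
\{(e,e')\mid(e_i,e'_i)\in P_i\text{ for }i=1,\dots,\lambda\},
\]
where each $P_i\subseteq\{0,1\}^2$ is either a singleton or $\mathrm{Eq}$. In the latter case, we say that bit $i$ is \emph{copied}.

\begin{lem}\label{lem:patterns}
The constraints can be partitioned into $s=O(t(\mu+|w|))$ families such that, within each family, all constraints use the same relation and the constrained pairs form a pattern. The patterns can be computed in time polynomial in $|w|$.
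\end{lem}

\begin{proof}
Group the constraints by the length of $a$ and by their form in the lists above, treating each $k\leq|\pi|$ separately. In each group the tags are constant and the bits of $a$ are copied.

Three of the forms increment a counter, namely $u$, $v$ or $p$. Split these groups further by the position of the least significant $0$ of the counter. The bits below that position change from $1$ to $0$, the bit at that position changes from $0$ to $1$, and the higher bits are copied. The other counter, if there is one, is copied as well.

For $(\val{a,M+i,0},\val{ai})$, the $\mu$ bits that follow $a$ represent $i$ in both strings, so they are copied. The next bit is $1$ in the first string and $0$ in the second, and all later bits are $0$. In the remaining forms, each counter is either constant or copied. This gives at most $t(2c\mu+|\pi|+5)+2c\mu+3$ families.
\end{proof}

Since $t\leq\log m$ and $|w|\leq m$, we have $s\leq m^2\leq M$. Introduce a binary relation symbol for each family, and define the following instances.
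\begin{itemize}
\item $A$ interprets each symbol by the pattern of its family.
\item $I_i$, for $1\leq i\leq\lambda$, interprets it by the set $P_i$ of that pattern. We use a separate copy of $\{0,1\}$ for each $i$.
\item $J$ interprets it by the constraint relation of its family.
\end{itemize}
Let $E_w=(\{I_1,\dots,I_\lambda\},\{J\})$. This collection is computable in time polynomial in $|w|$. By the definition of patterns, $\Pi(E_w)=A$, so that $N=|A|$. The facts of $A$ correspond one-to-one to the constraints, and a subinstance of $A$ maps to $J$ iff its constraints have a common solution.

\subsection{The Gap}

There are $M^t$ tails and at most $2M^{t-1}$ grids. Hence
\begin{equation}\label{eq:size}
M^t(T^2+1)\leq N\leq(1+4/M)\,M^t(T^2+1)\qquad\text{and}\qquad2^\lambda\leq(4t+4)N.
\end{equation}

\begin{prop}\label{prop:gap}
Some CQ fits $E_w$. Moreover:
\begin{enumerate}
\item If $w\in L$, then $\omega(E_w)\leq M^{2c+2}$.
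\item If $w\notin L$, then $\omega(E_w)\geq\bigl(1-\frac{t+4}{m}\bigr)N$.
\end{enumerate}
\end{prop}

\begin{proof}
We use Lemma~\ref{lem:basic}(1) throughout. Suppose that $h$ is a solution of all constraints. The tails force $h$ to be $1$ on all leaves. By $(*)$ and Lemma~\ref{lem:test}(2), if $h$ is $1$ on all children of a node, then it is $1$ on the node. So the root has value $1$, which violates its constraint. Therefore $A\not\to J$, and $A$ fits $E_w$.

1. Take $G$ from Lemma~\ref{lem:test}(4), and call a node $\val a$ \emph{selected} if all letters of $a$ belong to $G$. Let $B\subseteq A$ consist of the grids and tails of the selected nodes. There are at most $\sum_{j\leq t}m^{\kappa j}\leq2M$ such nodes, so
\[
|B|\leq2M\cdot2T^2\leq M^{2c+2}.
\]
Suppose that $h:B\to J$. Then $h$ is $1$ on all selected leaves. If it is $1$ on all selected children of a selected inner node $\val a$, then $G\subseteq\{i\mid h(\val{ai})=1\}$. By $(*)$ and Lemma~\ref{lem:test}(4), this gives $h(\val a)=1$. By induction the root has value $1$, a contradiction. Thus $B$ fits $E_w$.

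2. Let $B\subseteq A$ have fewer than $K^t(T^2+1)$ facts. We show that $B\to J$. Call a leaf \emph{active} if its entire tail lies in $B$, and call an inner node active if it has at least $K$ active children. An active node at depth $j$ has at least $K^{t-j}$ active leaves below it. Since the tails are disjoint, fewer than $K^t$ leaves are active. So the root is not active.

Give value $1$ to the active nodes and value $0$ to the others. This satisfies the root constraint. The assignment extends to the grid of an active inner node by $(*)$ and Lemma~\ref{lem:test}(1). It extends to the grid of an inactive inner node by $(*)$ and Lemma~\ref{lem:test}(3). Distinct grids have no cells in common, so these extensions are compatible. In the tail of an active leaf, give all links value $1$. In the tail of an inactive leaf, some constraint is missing from $B$. Give value $0$ to the links before it and value $1$ to the links after it. All constraints in $B$ are now satisfied.

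Together with~\eqref{eq:size}, this yields
\[
\omega(E_w)\geq(1-1/m)^tM^t(T^2+1)\geq\frac{1-t/m}{1+4/M}\,N\geq\Bigl(1-\frac{t+4}{m}\Bigr)N.\qedhere
\]
\end{proof}

\subsection{A Single Binary Relation}

The next lemma reduces the schema while keeping control of the size of fitting CQs. The encoding in its second step is that of~\cite{CD15}. We include the proof because we need a quantitative statement.

\begin{lem}\label{lem:digraph}
Let $E=(\{I_1,\dots,I_\ell\},\{J\})$ be a collection over binary symbols $R_1,\dots,R_s$, each of which occurs in every $I_i$. Suppose that $J\neq\emptyset$ and that some CQ fits $E$. One can compute in polynomial time a collection $E^*=(\{I_1^*,\dots,I_\ell^*\},\{J^*\})$ over one binary symbol such that $|I_i^*|=7|I_i|$ for all $i$, some CQ fits $E^*$, and
\[
\omega(E)\leq\omega(E^*)\leq7(\omega(E)+s).
\]
\end{lem}

\begin{proof}
\emph{Step 1: one relation of arity four.}
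Take new values $\alpha_0,\dots,\alpha_s$ and $\beta_0,\dots,\beta_{s-1}$. For any instance $I$ over $R_1,\dots,R_s$, let
\[
I^\circ=\{Q(a,b,\alpha_{r-1},\alpha_r)\mid R_r(a,b)\in I\}.
\]
Let $J'$ extend $J^\circ$ by all facts $Q(u,v,\beta_{r-1},\beta_r)$ with $u,v\in\adom(J)$ and $1\leq r<s$. For $E^\circ=(\{I_1^\circ,\dots,I_\ell^\circ\},\{J'\})$, we claim that $\omega(E)\leq\omega(E^\circ)\leq\omega(E)+s$.

For the upper bound, take a smallest fitting subinstance of $\Pi(E)$. Add at most $s$ facts of $\Pi(E)$ so that every symbol occurs, and call the result $B$. Then $B^\circ\to I_i^\circ$ for all $i$. Suppose that $h:B^\circ\to J'$. The values $h(\alpha_0),\dots,h(\alpha_s)$ form a walk with $s$ edges in the digraph given by the last two columns of $J'$. The only possibility is $h(\alpha_r)=\alpha_r$ for all $r$. But then $h$ restricts to a homomorphism $B\to J$, a contradiction.

For the lower bound, let $D\subseteq\Pi(E^\circ)$ with $|D|<\omega(E)$. Each fact of $D$ arises from one fact of each $I_i$. The facts for which these $\ell$ facts all have the same symbol determine a subinstance $B\subseteq\Pi(E)$ with $|B|\leq|D|$. So there is a homomorphism $h:B\to J$. Extend it arbitrarily to a map $\prod_i\adom(I_i)\to\adom(J)$. Send $(\alpha_{r_1},\dots,\alpha_{r_\ell})$ to $\alpha_{r_1}$ if all $r_i$ are equal, and to $\beta_{\min_ir_i}$ otherwise. The facts of $D$ that come from $B$ are mapped into $J^\circ$, and all others into $J'\setminus J^\circ$. Thus $D\to J'$.

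\smallskip
\emph{Step 2: one binary relation.}
For an instance $I$ over $Q$, define the digraph $I^\bullet$ as follows. For every fact $f=Q(a_1,\dots,a_4)$, it has four \emph{new} values $f_1,\dots,f_4$, the edges $(a_j,f_j)$ for $j\leq4$, and the edges $(f_j,f_{j+1})$ for $j\leq3$. The values of $I$ are called \emph{old}, and have no incoming edges. Put $\bar a=a$ for old values, and $\bar f_j=a_{j+1}$ for $j\leq3$. Then
\begin{equation}\label{eq:bar}
\text{if $(v,f_j)$ is an edge, then $\bar v$ is the $j$-th entry of $f$.}
\end{equation}
Let $I_i^*=(I_i^\circ)^\bullet$. Let $J^*$ extend $(J')^\bullet$ by a directed path on three further values $o_1,o_2,o_3$, together with an edge from every old value to every $o_j$. We claim that $\omega(E^\circ)\leq\omega(E^*)\leq7\omega(E^\circ)$.

For the upper bound, let $B$ fit $E^\circ$. Then $B^\bullet\to I_i^*$ for all $i$. Suppose that $h:B^\bullet\to J^*$. Every walk with four edges in $J^*$ consists of an old value followed by $g_1,\dots,g_4$, for some fact $g$ of $J'$. So for every fact $f$ of $B$, there is such a $g$ with $h(f_j)=g_j$ for all $j$. By~\eqref{eq:bar}, the map $a\mapsto\overline{h(a)}$ is a homomorphism $B\to J'$, a contradiction.

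For the lower bound, let $D\subseteq\Pi(E^*)$ with $|D|<\omega(E^\circ)$. Call a value of $\Pi(E^*)$ \emph{aligned} if it has the form $(f^1_j,\dots,f^\ell_j)$. We denote it by $f_j$, where $f$ is the fact of $\Pi(E^\circ)$ with projections $f^1,\dots,f^\ell$. Let $B$ be the set of those $f$ for which some $f_j$ occurs in $D$. An edge that starts at $f_j$ ends at $f_{j+1}$, so each edge contributes at most one fact to $B$. Hence $|B|\leq|D|$, and there is a homomorphism $h:B\to J'$. Extend it arbitrarily to a map $\prod_i\adom(I_i^\circ)\to\adom(J')$. Map the values of $D$ as follows.
\begin{itemize}
\item An aligned value $f_j$ goes to $h(f)_j$.
\item Any other tuple of new values goes to $o_j$, where $j\leq3$ is the least index among its coordinates.
\item A tuple $v$ with an old coordinate goes to $h(\bar v)$, where $\bar v$ is taken coordinatewise. Such a $v$ has no incoming edge. It therefore has an outgoing edge, which ensures that $\bar v$ is defined.
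\end{itemize}
Every edge of $D$ ends at a tuple of new values. If it also starts at one, then all indices increase by one, and the edge is preserved. Otherwise, its start is sent to an old value. The edge is then preserved by~\eqref{eq:bar} if its end is aligned, and by the edges into the $o_j$ if it is not. Thus $D\to J^*$.
\end{proof}

\subsection{The Main Result}

\begin{thm}\label{thm:main}
Fix $0<\varepsilon<1/2$ and a Boolean CQ $q$, and consider inputs $(q,E)$ with one negative example.
\begin{enumerate}
\item $(N^\varepsilon,(1-\varepsilon)N)$-\textsc{Gap-Repair} is $\NEXPNP$-complete. Hardness holds for examples over binary relations in which every positive example has at most two values.
\item $(N^\varepsilon,N^{1-\varepsilon})$-\textsc{Gap-Repair} is $\NEXPNP$-complete for examples over a single binary relation.
\item For inputs with one positive example (with any number of values), both problems are $\Sigma^p_2$-complete.
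\end{enumerate}
\end{thm}

\begin{proof}
The upper bounds follow from Proposition~\ref{prop:upper}, applied with a bound $d$ between the two thresholds. For the lower bounds, let $L$ be complete for the respective class, and use the construction with the constant depth $t=\lceil(2c+4)/\varepsilon\rceil$. By~\eqref{eq:size}, $M^{2c+4}\leq N^\varepsilon$. The only property of $q$ that we need is $|q|\leq M$.

1. We map $w$ to $(q,E_w)$, and combine Lemma~\ref{lem:basic} with Proposition~\ref{prop:gap}. If $w\in L$, then $\opt(q,E_w)\leq M^{2c+2}+M\leq N^\varepsilon$. If $w\notin L$, then
\[
\opt(q,E_w)\geq\omega(E_w)-M\geq\Bigl(1-\frac{t+4}{m}\Bigr)N-M\geq(1-\varepsilon)N.
\]

2. Over a single relation, the size of the product is the product of the sizes of the examples. To keep it small, we first merge examples. Let $g=\lceil(4/\varepsilon)\log(7s)\rceil$. Divide the positive examples of $E_w$ into $\ell=\lceil\lambda/g\rceil$ groups of at most $g$ members, and replace each group by its product. This changes neither $\Pi(E_w)$ nor $\omega(E_w)$. A group with $k$ members yields an instance with at most $s2^k$ facts, which is polynomial in $|w|$.

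Now apply Lemma~\ref{lem:digraph} to obtain $E^*$, and let $N^*=|\Pi(E^*)|$. Then
\[
N\leq N^*\leq(7s)^\ell\,2^\lambda\leq7s\cdot2^{(1+\varepsilon/4)\lambda}\leq N^{1+\varepsilon/2}.
\]
The last step uses $2^\lambda\leq(4t+4)N$ and $s\leq M\leq N^{\varepsilon/8}$. If $w\in L$, then
\[
\opt(q,E^*)\leq7(M^{2c+2}+s)+M\leq M^{2c+3}\leq(N^*)^\varepsilon.
\]
If $w\notin L$, then
\[
\opt(q,E^*)\geq\omega(E_w)-M\geq N/2\geq N^{1-\varepsilon/2}\geq(N^*)^{1-\varepsilon}.
\]

3. If $L\in\Sigma^p_2$, then $m$, $M$ and $N$ are polynomial in $|w|$. We can therefore use $A$ itself as the only positive example. For a single binary relation, Lemma~\ref{lem:digraph} with $\ell=1$ gives $N^*=7N$, and the above estimates apply unchanged.
\end{proof}

\begin{rem}\label{rem:variants}
In item~1, the reduction still runs in polynomial time with $t=\log m$. The gap then becomes $N^{o(1)}$ versus $(1-o(1))N$.

The lower bounds also hold for specializations and generalizations, for suitable input queries. Every CQ is contained in $q_\emptyset$, so its specializations are its repairs. Every CQ over the schema of the examples contains the CQ $q_\bot$ that has an atom $R(x,x)$ for each symbol $R$, so its generalizations are its repairs. Since $|q_\bot|\leq s\leq M$, the proof covers $q_\bot$ as well.
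\end{rem}

\begin{cor}\label{cor:alg}
Let $0<\varepsilon<1/2$, and suppose that $\EXPNP\neq\NEXPNP$. Then no algorithm that runs in time $2^{n^{O(1)}}$ with an NP oracle does either of the following:
\begin{enumerate}
\item return a fitting CQ at distance at most $(1-\varepsilon)N$ from $q$ on all inputs with $\opt(q,E)\leq N^\varepsilon$;
\item achieve approximation ratio $N^{1-\varepsilon}$ on all inputs over a single binary relation.
\end{enumerate}
If $\mathrm{P}^{\mathrm{NP}}\neq\Sigma^p_2$, the same holds for polynomial-time algorithms with an NP oracle, on inputs with one positive example.
\end{cor}

\begin{proof}
Apply Theorem~\ref{thm:main} to $q_\emptyset$, with $\varepsilon/3$ in place of $\varepsilon$. Let $d=(1-\varepsilon)N$ in the first case and $d=N^{1-2\varepsilon/3}$ in the second. On a yes-instance, the algorithm returns a fitting CQ at distance at most $d$. On a no-instance, there is no such CQ. So it suffices to run the algorithm up to its time bound and test whether it has returned a fitting CQ $q'$ with $|\core(q')|\leq d$. Fitting can be tested with the oracle. So can the size condition, which says that some endomorphism of $q'$ has an image with at most $d$ atoms.
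\end{proof}

\begin{cor}\label{cor:binary}
With the bound given in binary, \textsc{Bounded-Fitting-Existence} is $\NEXPNP$-complete. So is the problem of deciding whether there is a fitting CQ with at most a given number of atoms. Both lower bounds hold over a single binary relation.
\end{cor}

\begin{proof}
As $\opt(q_\emptyset,E)=\omega(E)$, the second problem is the case $q=q_\emptyset$ of the first. Use Proposition~\ref{prop:upper}, and Theorem~\ref{thm:main}(2) with $\varepsilon=1/3$ and the bound $\lfloor N^{1/3}\rfloor$.
\end{proof}

\section{Repairs at Small Distance}\label{sec:small}

In Theorem~\ref{thm:main}, the input query is small and the repair is large. In applications, one rather expects a substantial query that is only a few edits away from a repair. For relations of bounded arity, a repair at distance $d\geq1$ can be found in time $n^{O(d)}$ with an NP oracle: compute the core of $q$, try all sets of edits in order of size, and test whether the result is a fitting core. One might hope to remove $d$ from the exponent by accepting an approximate solution. We relate this to the following problem.

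\problembox{Weighted $\exists\forall$-Sat}
{a Boolean circuit $C$ with disjoint sets of inputs $X$ and $Y$, where $|X|\geq2$, and an integer $1\leq d\leq|X|$}
{\emph{Yes} if there is a \emph{solution}, that is, a set of exactly $d$ inputs from $X$ such that setting these to $1$ and the rest of $X$ to $0$ makes $C$ true for all values of $Y$; \emph{No} otherwise}

This problem is $\Sigma^p_2$-complete. With parameter $d$, it is the defining complete problem of the class $\Sigma^p_2[k{*}]$, which de Haan and Szeider~\cite{HS17} introduced to give evidence against fixed-parameter reductions to SAT.

The reduction below needs no extractors. The input query supplies one long path for each of the $d$ choices to be made. Making a choice costs a single atom, while making two choices in the same place requires building a second path.

\begin{thm}\label{thm:small}
Fix $0<\varepsilon<1/2$. From an instance $(C,d)$ of \textsc{Weighted $\exists\forall$-Sat}, one can compute in polynomial time an annotated CQ $(q,E)$, of size $n$ with $d\leq n^\varepsilon$, such that:
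\begin{enumerate}
\item $q$ is self-join-free, all relations have arity at most three, $E$ has one positive and one negative example, and some CQ fits $E$;
\item if there is a solution, then $\opt(q,E)\leq d$;
\item if there is no solution, then $\opt(q,E)>n^{1-\varepsilon}$.
\end{enumerate}
\end{thm}

\begin{proof}
Construct a circuit $C'$ of fan-in at most two, with inputs $Y$ and $p_{i,x}$ for $1\leq i\leq d$ and $x\in X$. It outputs $1$ iff $p_{i,x}=p_{i',x}=1$ for some $x$ and some $i\neq i'$, or $C$ is false when each $x\in X$ is given the value $\bigvee_ip_{i,x}$.

Let $q_0$ be the following CQ. Its variables are $z_1,\dots,z_d$ and the wires of $C'$. It has an atom for each gate, a unary atom on the output wire, and a binary atom on each pair $(z_i,p_{i,x})$. Every atom has its own relation symbol. The instance $J$, with values $X\uplus\{0,1\}$, interprets these symbols, respectively, by the truth table of the gate, by $\{1\}$, and by $\{(x,1)\}\cup\{(x',0)\mid x'\in X\setminus\{x\}\}$. Thus, for all $x_1,\dots,x_d\in X$:
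\begin{itemize}
\item[$(**)$] Some homomorphism $q_0\to J$ sends each $z_i$ to $x_i$ iff $\{x_1,\dots,x_d\}$ is not a solution.
\end{itemize}

Let $W$ be a positive integer, to be chosen below. Add binary symbols $F_{i,j}$, for $1\leq i\leq d$ and $1\leq j\leq W$, which $J$ interprets as equality on $X$. Also add unary symbols $P_{i,x}$, which $J$ interprets as $\{x\}$. An \emph{$i$-path} is a set of atoms
\[
F_{i,1}(z_i,v_1),\ F_{i,2}(v_1,v_2),\ \dots,\ F_{i,W}(v_{W-1},v_W)
\]
with fresh variables $v_1,\dots,v_W$. An \emph{$(i,x)$-branch} is an $i$-path together with the atom $P_{i,x}(v_W)$. Let $q$ consist of $q_0$ and one $i$-path for each $i$. Let $I$ consist of $q_0$ and one $(i,x)$-branch for each $i$ and $x$. Put $E=(\{I\},\{J\})$.

We have $W\leq n\leq\gamma W$ for an integer $\gamma\geq\max(d,2)$ that is polynomial in the size of $C$ and independent of $W$. Choose $W=\gamma^{\lceil1/\varepsilon\rceil}$. Then $d\leq n^\varepsilon$, and $n\leq W^{1+\varepsilon}$ gives $n^{1-\varepsilon}<W$.

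1. An $(i,x)$-branch forces $z_i$ to be mapped to $x$. Since $|X|\geq2$, it follows that $I\not\to J$, so $I$ fits $E$. The other claims hold by construction.

2. Let $\{x_1,\dots,x_d\}$ be a solution. Obtain $q'$ from $q$ by adding an atom with symbol $P_{i,x_i}$ at the end of the $i$-path, for each $i$. Then $q'\to I$, and $q'\not\to J$ by $(**)$. Both $q$ and $q'$ are self-join-free, hence cores, and so $\editdist(q,q')\leq d$.

3. Let $B\subseteq I$ contain, for each $i$, at most one complete branch at $z_i$. We claim that $B\to J$. Choose $x_i$ so that this branch is the $(i,x_i)$-branch, and arbitrarily if there is none. By $(**)$, there is a homomorphism $q_0\to J$ with $z_i\mapsto x_i$ for all $i$. In each $(i,x)$-branch, map the variables that are connected to $z_i$ by atoms of $B$ to $x_i$, and the others to $x$. This preserves all $F_{i,j}$-atoms in $B$. An atom $P_{i,x}(v_W)$ in $B$ is preserved too: if $v_W$ is connected to $z_i$, then the branch is complete and $x=x_i$.

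Now let $q'$ fit $E$. The image of $\core(q')$ under a homomorphism to $I$ does not map to $J$. By the claim, it contains two complete branches at some $z_i$. Hence $\core(q')$ has at least two atoms for each of the symbols $F_{i,1},\dots,F_{i,W}$, while $q$ has only one. Under every renaming, the symmetric difference therefore has at least $W>n^{1-\varepsilon}$ atoms.
\end{proof}

\begin{cor}
Let $0<\delta<1$, and let $f$ be computable and nondecreasing. Suppose that an algorithm with an NP oracle has approximation ratio $n^{1-\delta}$ and running time $f(\opt(q,E))\cdot n^{O(1)}$ on the inputs described in Theorem~\ref{thm:small}(1). Then every problem in $\Sigma^p_2[k{*}]$ is fixed-parameter tractable with an NP oracle.
\end{cor}

\begin{proof}
Apply Theorem~\ref{thm:small} with $\varepsilon=\delta/2$, and run the algorithm for $f(d)\cdot n^{O(1)}$ steps. If there is a solution, it returns a fitting CQ at distance at most $d\,n^{1-\delta}\leq n^{1-\varepsilon}$. Otherwise, there is no such CQ. With the oracle, we can check whether the output fits, compute its core, and test its distance from $q$.
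\end{proof}

\section{Discussion}\label{sec:discussion}

The comparison in~\cite{CKL25} favors edit distance over containment: edit-distance repairs exist whenever a fitting CQ does, they tend to be smaller, and they are easier to verify. For constructing generalizations, our results point the other way. A containment-based generalization is a direct product and can be computed in exponential time~\cite[Section~4.1]{CKL25}. By Remark~\ref{rem:variants}, an edit-distance generalization cannot even be approximated within $N^{1-\varepsilon}$ in exponential time with a SAT oracle, unless $\EXPNP=\NEXPNP$.

Small changes to the metric will not remove this difficulty. The lower bounds of Theorem~\ref{thm:main} use only that the distance from $q$ to $q'$ is close to the size of the core of $q'$ when $q$ is small.

Several questions remain. We do not know whether the threshold $(1-\varepsilon)N$ can be reached over a fixed schema. Our reduction loses a polynomial factor between $m$ and $N$, so it does not determine the exact trade-off between approximation ratio and doubly exponential running time. Finally, all our reductions use a negative example. With positive examples only, a Boolean CQ $q$ always has a repair within distance $|q|$, so the problem falls back into the polynomial hierarchy. It would be interesting to know how well repairs can be approximated in that case.

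\end{document}
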